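# Accuracy Limit of Anti-Delay Kalman Filter Fusion with Fixed Nonnegative Weights for Sensor Networks in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anti-delay distributed Kalman filter of Yu et al. multiplies each packet by a preset communication weight and reads a late packet as zero. We determine how much accuracy such a design can reach. Consider a network in the plane with bounded density and bounded link range. Each link is late independently with probability at least $\varepsilon>0$, and the arrival pattern stays the same during the $T$ fusion rounds of a sampling instant. We prove that every linear fusion rule with fixed nonnegative weights delivers to a sensor, with probability arbitrarily close to one, the information of only $O(T)$ sensors, although order $T^2$ may be within reach. With nondegenerate process noise and bounded sensor precision, the local mean-square error is therefore $\Omega(1/T)$. On a square grid of $n$ identical sensors, matching the centralized error up to a constant factor takes $\Omega(n)$ rounds, the square of the diameter. The bound allows packets of any size, and its order is attained with large packets. In contrast, for small $\varepsilon$ we construct three-dimensional networks on which constant nonnegative weights, with one information pair per packet, deliver the information of order $T^3$ sensors.

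## I. Introduction

A distributed Kalman filter (DKF) lets each sensor of a network track a target by exchanging packets with its neighbors. For a vehicle-borne network, three features matter: the sensors are spread over the ground, few exchanges fit into a sampling period, and some packets are late.

On a tree without delays, message passing reproduces the centralized filter in a number of rounds equal to the diameter [2]. Late packets can be handled by time stamps and buffers [3]. Yu et al. [1] combined these techniques, added nonnegative communication weights, and considered directed graphs. In their filter, the weight of a link is a preset number multiplied by an arrival indicator. They bound the error covariance from above. This leaves open how accurate the filter can become if the weights are chosen as well as possible.

Missing packets have also been studied in distributed averaging. Gerencsér and Hendrickx [4] treat push-sum with uncompensated losses that are redrawn at each transmission. They prove error bounds for two nodes and study cycles and grids numerically. Berthier, Bach and Gaillard [5] obtain fast averaging on grids with randomly deleted links, using polynomial iterations with signed coefficients. Neither work gives a lower bound over all nonnegative weights.

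The closest mathematical results concern directed polymers, because a weighted sum over surviving routes is a polymer partition function. With one transverse dimension, the endpoint of a polymer localizes at arbitrarily weak disorder [6]–[8]; see [9] for general step distributions. Those results assume a homogeneous reference walk and a fresh environment at each step. A network designer is bound by neither assumption: weights may vary with position and time, routes may turn back, and large packets may record where their contents have been. To our knowledge, no bound better than the count $O(T^2)$ of sensors within reach was known for all such designs.

The main contributions are as follows. Throughout, links are late independently, and the arrival pattern does not change between the rounds of one instant.

1. For networks in the plane with bounded density and range, every fixed nonnegative weighting of routes has effective sensor number $O(T)$ in probability (Theorem 1). This localization theorem needs no homogeneity, direction or Markov property of the routes.

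2. With nondegenerate process noise and bounded sensor precision, the local error is $\Omega(1/T)$ for every choice of gain, final normalization and buffer length (Theorem 2).

3. The order $T$ is attained on networks with two-way links when packets may be large (Proposition 1).

4. The limit fails in three dimensions. For small $\varepsilon$, we construct one-way networks of order $T^3$ sensors on which the recursion of [1] retains a fraction $1-O(\varepsilon)$ of the information in expectation (Theorem 3).

Three ideas are taken from earlier work. The quadratic test in Lemma 1 is a variant of the statistic of Lacoin [8], which Chatterjee and Zeitouni [10] used to detect a path with unknown origin. Lemma 2 uses the covering argument for greedy lattice animals [11]. Theorem 3 uses the second-moment method of Benjamini, Pemantle and Peres [12]. Their three-dimensional random paths have memory, whereas link weights require the memoryless paths constructed here.

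Section II describes the model. Section III studies the traces that routes leave in the arrival pattern, and Section IV proves the accuracy limit. Section V gives the examples, and Section VI concludes.

## II. Preliminaries and Notations

### A. Problem statement

The target and the sensors obey

$$x_{k+1}=\Phi_kx_k+w_k,\qquad y_k^j=H_k^jx_k+v_k^j, \tag{1}$$

where $x_k\in\mathbb R^{n_x}$. The initial state and all noises are independent and Gaussian. The noises have mean zero and positive definite covariances $Q_k$ and $R_k^j$. Fix an instant $k\ge1$. The information pair of sensor $j$ is

$$u_j=(H_k^j)^\top(R_k^j)^{-1}y_k^j,\qquad S_j=(H_k^j)^\top(R_k^j)^{-1}H_k^j.$$

Two sensors may be joined by one two-way link, or by at most one one-way link in each direction. Each link $e$ has one arrival indicator $\gamma_e$. If its packets stamped $k$ arrive at instant $k$, then $\gamma_e=1$ and the link is called *open*. Otherwise $\gamma_e=0$. As in [1], the same indicator applies in all rounds of that instant.

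**Assumption 1.** The sensors are located in $\mathbb R^2$. Every link has length at most one, and every half-open unit square of the integer grid contains at most $\kappa$ sensors. Links may cross.

**Assumption 2.** The delays are independent of the initial state and the noises. The indicators $\gamma_e$ are mutually independent, and $\Pr(\gamma_e=0)\ge\varepsilon$ for some $\varepsilon\in(0,1)$.

**Assumption 3.** There are constants $q,\beta>0$ such that $Q_{k-1}\succeq qI$ and $\operatorname{tr}S_j\le\beta$ for all $j$.

### B. Fusion with fixed weights

Fix a sensor $o$ and a number of rounds $T\ge1$. With weights $\omega_{il}\ge0$ and $\psi_0^{i\to j}=u_i$, we write the recursion of [1] as

$$
\begin{aligned}
\psi_t^{i\to j}&=u_i+\sum_{l\to i,\ l\ne j}\gamma_{l\to i}\,\omega_{il}\,\psi_{t-1}^{l\to i},\\
\Theta&=u_o+\sum_{l\to o}\gamma_{l\to o}\,\omega_{ol}\,\psi_{T-1}^{l\to o}.
\end{aligned}\tag{2}
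$$

The same recursion applied to the $S_j$ gives a matrix $\Omega$. Sensor $o$ uses $(\Theta,\Omega)$ in its measurement update. We study a larger class of rules.

**Definition 1.** A *$T$-round fixed-weight rule* assigns a number $g(\pi)$, not depending on $\gamma$, to every walk $\pi$ that has at most $T$ steps and ends at $o$. Its output is $\Theta=\sum_jc_ju_j$ and $\Omega=\sum_jc_jS_j$, where

$$c_j(\gamma)=\sum_{\pi\text{ starting at }j}g(\pi)\,\gamma_\pi,\qquad \gamma_\pi=\prod_{e\in\pi}\gamma_e. \tag{3}$$

The rule is *nonnegative* if $g\ge0$.

Suppose each sensor starts with $u_j$ and, in each round, forms any number of nonnegative combinations of its stored and received vectors. The coefficients may vary with the round but not with $\gamma$, and missing packets are read as zero. By induction on the round, every vector so formed is the output of a nonnegative rule. Thus Definition 1 covers (2), as well as its extensions with arbitrary memory and packet size.

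**Definition 2.** The *effective sensor number* is

$$N(c)=\frac{\big(\sum_jc_j\big)^2}{\sum_jc_j^2},\qquad N(0)=0.$$

For scalar sensors with $H_k^j=R_k^j=1$ and $\Omega\neq0$, the estimate $\Theta/\Omega$ has error variance $1/N(c)$ given $\gamma$. It is as accurate as an average of $N(c)$ measurements.

**Remark 1.** Two points delimit the relation to [1].

- In (2), the packet sent to $j$ omits exactly the term received from $j$. As printed, Algorithm 2 of [1] subtracts that packet without its factor $\gamma\omega$. The two versions agree when no pair of sensors communicates in both directions. Otherwise the printed version can create negative coefficients, and our lower bound does not cover it.
- We study the local estimates. The last step of Algorithm 1 in [1] combines the local estimates of all sensors at one place. That step needs access to the whole network and is outside our model.

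Distances are in the maximum norm. We write $p=1-\varepsilon$ and $\lambda=\varepsilon/p$. For a set $U$ of links, $\gamma^U$ is the pattern obtained from $\gamma$ by opening every link of $U$. Infinite networks are allowed, since a $T$-round rule involves finitely many sensors.

## III. Traces of Walks in the Arrival Pattern

In this section Assumption 1 holds, and the $\gamma_e$ are independent with $\Pr(\gamma_e=1)=p$.

Locate each link at one of its endpoints. A unit square then contains at most $\Delta=18\kappa^2$ links. For an integer $K$ to be chosen, put $\ell=2^K$ and divide the plane into half-open grid squares of side $\ell$, called *cells*. Cells are indexed by $\mathbb Z^2$, and the distance between two cells is the distance between their indices.

The *window* $U(b)$ of a cell $b$ is the set of links located in the $3\times3$ block of cells centered at $b$. It has at most $9\Delta\ell^2$ links. A walk *leaves* $b$ if it visits a sensor in $b$ and later a sensor outside this block.

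### A. A local test

**Lemma 1.** For every $\delta>0$ there is $K=K(\kappa,\varepsilon,\delta)$ with the following property. For each cell $b$ there is an event "$b$ is *flagged*", determined by the indicators in $U(b)$, such that:

1. $\Pr(b\text{ is flagged})\le\delta$;
2. $\Pr(b\text{ is flagged}\mid\gamma_\pi=1)\ge1-\delta$ for every walk $\pi$ that leaves $b$.

*Proof.* Call a dyadic grid square of side $2^m$ an $m$-square. For $e,f\in U(b)$, set

$$A_{ef}=\sum_{m=0}^{K-1}2^{-m}\,\mathbf 1\{e\text{ and }f\text{ lie in the same }m\text{-square}\}.$$

The matrix $A$ is positive semidefinite, its entries are nonnegative, and $A_{ee}\le2$. An $m$-square contains at most $\Delta4^m$ links. If $m$ is the first scale at which $e$ and $f$ share a square, then $A_{ef}\le2^{1-m}$. Hence each row has sum at most $\Delta\ell$ and sum of squares at most $4\Delta K$. Therefore

$$\|A\|\le\Delta\ell,\qquad \sum_{e,f}A_{ef}^2\le36\Delta^2\ell^2K. \tag{4}$$

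Let $\xi_e=(\gamma_e-p)/\sqrt{p\varepsilon}$, and flag $b$ when

$$X:=\sum_{e\ne f}A_{ef}\xi_e\xi_f\ \ge\ \lambda K\ell/16.$$

The variable $X$ has mean zero and variance at most $72\Delta^2\ell^2K$. By Chebyshev's inequality, $b$ is flagged with probability at most $18432\Delta^2/(\lambda^2K)$.

Now let $\pi$ leave $b$. Let $F$ be the set of its links in $U(b)$, and put $\sigma=\mathbf 1_F^\top A\mathbf 1_F$. Erase the loops from a part of $\pi$ that runs from $b$ to the outside of the block. The resulting path has more than $\ell$ links, and its first $\ell$ links form a set $F_0\subseteq F$.

A stretch of $2^m$ consecutive links meets at most four $m$-squares, so $F_0$ meets at most $4\ell/2^m$ of them. By Cauchy–Schwarz, $\sum_B|F_0\cap B|^2\ge2^m\ell/4$, where $B$ ranges over the $m$-squares. Summing over the scales gives

$$\sigma\ge K\ell/4. \tag{5}$$

At scale $K-1$ the block has 36 squares, so also $\sigma\ge|F|^2/(18\ell)$. For $K\ge1152$, these two bounds give

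$$\sum_{e\in F}A_{ee}\le2|F|\le2\sqrt{18\ell\sigma}\le\sigma/2.$$

Condition on $\gamma_\pi=1$. Then $\xi_e=\sqrt\lambda$ on $F$, the other variables keep their law, and

$$X=\lambda\sum_{\substack{e,f\in F\\e\ne f}}A_{ef}+2\sqrt\lambda\sum_{f\notin F}(A\mathbf 1_F)_f\,\xi_f+\sum_{\substack{e,f\notin F\\e\ne f}}A_{ef}\xi_e\xi_f.$$

The mean is at least $\lambda\sigma/2$. The two random terms are uncorrelated, and $\|A\mathbf 1_F\|_2^2\le\|A\|\sigma$. By (4), the variance is at most $4\lambda\Delta\ell\sigma+72\Delta^2\ell^2K$. By (5), the threshold is at most $\lambda\sigma/4$. Chebyshev's inequality and (5) now bound the probability that $b$ is not flagged by

$$\frac{256\Delta}{\lambda K}+\frac{18432\Delta^2}{\lambda^2K}.$$

Both claims follow for large $K$. $\square$

### B. Long traces are sparse along every walk

Fix $\delta\le192^{-2}$ and the corresponding $K$. A *chain* is a sequence of cells in which consecutive cells are at distance exactly 3 and any two cells are at distance at least 3. The windows of a chain are disjoint. Each cell has at most 24 possible successors.

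Put $t_0=0$ and, for $a\ge1$,

$$t_a=a(a+1)/2,\qquad r_a=3t_a,\qquad h_a=2^{t_{a-1}}.$$

A cell $b$ is *$a$-rare* if some chain of $t_{a-1}$ cells starts at $b$ and has at least half of its cells flagged. Every cell is 1-rare. A union bound over the chains and their flagged subsets gives

$$\Pr(b\text{ is }a\text{-rare})\le(48\sqrt\delta)^{t_{a-1}}\le h_a^{-2}. \tag{6}$$

This event depends only on links in cells within distance $r_a$ of $b$.

For a walk, count the $a$-rare cells that lie within distance $r_a$ of some cell it visits. Let $Y_a(\gamma)$ be the maximum of this count over all walks, open or not, that have at most $T$ steps and end at $o$.

**Lemma 2.** For all $a,T\ge1$, $\ \mathbb E\,Y_a\le10^3\,r_a^4\,T/h_a$.

*Proof.* Write $r=r_a$ and $h=h_a$. Every counted cell is within distance $T+r$ of the cell of $o$. If $T<h$, then (6) gives

$$\mathbb E\,Y_a\le(2T+2r+1)^2h^{-2}\le25r^2T/h.$$

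Suppose $T\ge h$, and let $s=\lfloor T/h\rfloor$. Partition the cells into $h\times h$ groups. Read a walk backward from $o$ and record its group after $0,h,\dots,sh$ steps, letting a shorter walk rest at its last sensor. Successive groups are equal or adjacent, so there are at most $9^s$ possible records.

All cells counted for the walk lie within distance $h+r$ of its recorded groups. This region has at most $(s+1)(3h+2r)^2\le50sr^2h^2$ cells.

Fix a residue class of $\mathbb Z^2$ modulo $2r+1$. Cells of this class are $a$-rare independently. For a given record, let $M$ be the number of $a$-rare cells of the class in its region. By (6), $\mathbb E\,e^M\le\exp(100sr^2)$. By Jensen's inequality, the expected maximum of $M$ over the records is at most $s\ln9+100sr^2\le103sr^2$. Summing over the at most $9r^2$ classes proves the claim. $\square$

## IV. Accuracy Analysis

### A. Bound on the effective sensor number

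**Theorem 1.** Let Assumptions 1 and 2 hold. For every $\eta\in(0,1)$ there is $C=C(\kappa,\varepsilon,\eta)$ such that every nonnegative $T$-round fixed-weight rule satisfies

$$\Pr\big(N(c)\le CT\big)\ge1-\eta.$$

The constant does not depend on the network, the sensor $o$, the weights or $T$.

The proof draws a walk with probability proportional to its contribution and follows it from its source. Typically, wherever the walk leaves no trace, opening a few windows would double the total weight. This is possible near only $O(T)$ places on average, since a walk has only $T$ steps. A source far from all such places must start a long trace, and long traces are sparse.

*Proof.* We may write $\gamma_e=\gamma_e'\gamma_e''$, where all factors are independent Bernoulli variables and $\Pr(\gamma_e'=1)=p$. Given $\gamma''$, the rule is a nonnegative rule in $\gamma'$. It therefore suffices to treat $\Pr(\gamma_e=1)=p$. Apply Section III with $\delta=(\eta/192)^2$.

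Let $Z(\gamma)=\sum_jc_j(\gamma)$. When $Z(\gamma)>0$, define

$$\mu_\gamma(\pi)=\frac{g(\pi)\gamma_\pi}{Z(\gamma)},\qquad \mathbb M(\gamma,\pi)=\Pr(\gamma)\,\mu_\gamma(\pi).$$

Since $g\ge0$, $\mu_\gamma$ is a probability distribution on walks, and $\mathbb M$ is a measure of total mass at most one. Moreover, opening links cannot decrease $Z$. Under $\mu_\gamma$, the walk starts at $j$ with probability $c_j/Z$.

**Step 1: A small set of cells.** Let $\mathcal B_1(\gamma)$ consist of the cells that, for some $a$, are $a$-rare and within distance $r_a$ of the cell of $o$. By (6),

$$\mathbb E|\mathcal B_1|\le\sum_{a\ge1}(2r_a+1)^2h_a^{-2}<\infty. \tag{7}$$

Let $G(a,b)$ be the set of patterns $\gamma$ such that $b$ is $a$-rare, $Z(\gamma)>0$, and

$$\mu_\gamma\{\pi\text{ visits a cell within distance }r_a\text{ of }b\}\ge\tfrac12.$$

Summing these probabilities over the $a$-rare cells shows that, for every $\gamma$,

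$$\sum_b\mathbf 1\{\gamma\in G(a,b)\}\le2Y_a(\gamma). \tag{8}$$

For each chain of $t_a$ cells starting at $b$, form the union of the windows of its last $a$ cells. Let $\mathcal U(a,b)$ be the collection of these unions. It has at most $(2r_a+1)^224^a$ members, each with at most $9\Delta\ell^2a$ links. Define

$$\mathcal B_2(\gamma)=\{b:\ \gamma^U\in G(a,b)\text{ for some }a\ge1\text{ and }U\in\mathcal U(a,b)\}.$$

The pattern $\gamma^U$ has the law of $\gamma$ conditioned on all links of $U$ being open. Hence $\Pr(\gamma^U\in G(a,b))\le p^{-|U|}\Pr(G(a,b))$. With (8) and Lemma 2, this yields

$$\mathbb E|\mathcal B_2|\le2\cdot10^3\,T\sum_{a\ge1}(2r_a+1)^2r_a^4\,\big(24p^{-9\Delta\ell^2}\big)^a\,2^{-a(a-1)/2}. \tag{9}$$

The series converges, because the last exponent is quadratic in $a$.

Let $\mathcal S(\gamma)$ be the set of sensors in the cells of $\mathcal B_1\cup\mathcal B_2$. A cell holds at most $\kappa\ell^2$ sensors. By (7) and (9),

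$$\mathbb E|\mathcal S|\le C_1T,\qquad C_1=C_1(\kappa,\varepsilon,\eta). \tag{10}$$

**Step 2: The stages of a walk.** Given $\pi$, let $b_1$ be the cell of its source. If $b_i$ is at distance at least 3 from the cell of $o$, consider the last time at which $\pi$ is in a cell within distance 2 of $b_i$. Let $b_{i+1}$ be the cell it enters next. This cell is at distance exactly 3 from $b_i$, and the walk never comes closer again.

The construction stops at a cell $b_{m+1}$ within distance 2 of the cell of $o$, where $m\ge0$. The cells $b_1,\dots,b_m$ form a chain, and $\pi$ leaves each of them.

*Stage $a$* consists of the $a$ indices $t_{a-1}<i\le t_a$. It is *complete* if $t_a\le m$. In that case, let $U_a(\pi)\in\mathcal U(a,b_1)$ be the union of the windows of its cells. These objects depend on $\pi$ only. A complete stage *passes* if at least half of its cells are flagged, and *fails* otherwise.

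**Step 3: Failing stages.** Call $(\gamma,\pi)$ *exceptional* if some complete stage $a$ fails and $Z(\gamma^{U_a(\pi)})\le2Z(\gamma)$. We claim that

$$\mathbb M(\text{exceptional})\le8\sqrt\delta. \tag{11}$$

Fix $a$. Under $\mathbb M$, condition on a walk $\pi$ whose stage $a$ is complete, and on the indicators outside $U=U_a(\pi)$. Let $\nu$ be the original product law on $U$, conditioned on the links of $\pi$ being open. The conditional law under $\mathbb M$ is $\nu$ reweighted by $1/Z$.

The number $Z^+=Z(\gamma^U)$ is now fixed, and $0<Z\le Z^+$. So the event $E=\{\text{stage }a\text{ fails},\ Z\ge Z^+/2\}$ has conditional probability

$$\frac{\mathbb E_\nu[\mathbf 1_E/Z]}{\mathbb E_\nu[1/Z]}\le\frac{(2/Z^+)\,\nu(\text{stage }a\text{ fails})}{1/Z^+}.$$

Under $\nu$, the $a$ windows are independent. By Lemma 1, each of their cells is unflagged with probability at most $\delta$. The right side is therefore at most $2\cdot2^a\delta^{a/2}$. Averaging over the conditioning and summing over $a$ proves (11).

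**Step 4: All other walks start in $\mathcal S$.** Let $(\gamma,\pi)$ have positive mass and not be exceptional. Let $a$ be the first stage that is incomplete or fails. All earlier stages pass, so the first $t_{a-1}$ cells of the chain show that $b_1$ is $a$-rare.

If stage $a$ is incomplete, then $b_1$ is within distance $3m+2\le r_a$ of the cell of $o$. Hence $b_1\in\mathcal B_1$.

If stage $a$ fails, put $U=U_a(\pi)$, so that $Z(\gamma^U)>2Z(\gamma)$. The walks that avoid $U$ contribute at most $Z(\gamma)$ to $Z(\gamma^U)$. Thus a walk drawn from $\mu_{\gamma^U}$ uses a link of $U$ with probability above $1/2$. Every such walk visits a cell within distance $r_a$ of $b_1$. Also, $b_1$ remains $a$-rare in $\gamma^U$, since the windows of the earlier stages are disjoint from $U$. Therefore $\gamma^U\in G(a,b_1)$, and $b_1\in\mathcal B_2$.

**Step 5: Conclusion.** Steps 3 and 4 give

$$\mathbb E\Big[\mathbf 1\{Z>0\}\sum_{j\notin\mathcal S}\frac{c_j}{Z}\Big]\le8\sqrt\delta\le\frac\eta4.$$

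Apply Markov's inequality to this bound and to (10). With probability at least $1-\eta$, both $\sum_{j\in\mathcal S}c_j\ge Z/2$ and $|\mathcal S|\le2C_1T/\eta$ hold. On that event, Cauchy–Schwarz gives $Z^2\le4|\mathcal S|\sum_jc_j^2$. Hence $N(c)\le8C_1T/\eta$. $\square$

**Remark 2.** The constant obtained is very large, since $\ell$ is already exponential in $\varepsilon^{-2}$. Theorem 1 is a scaling law for fixed $\varepsilon$, and it gives no useful numerical bound for small networks.

### B. Lower bound on the estimation error

**Theorem 2.** Let Assumptions 1–3 hold, and let $\Theta$ be the output of a nonnegative $T$-round fixed-weight rule. Let $\hat x$ be any function of $\Theta$, of all measurements taken before instant $k$, and of all delays. With probability at least $1-\eta$ over $\gamma$,

$$\mathbb E\big[\|\hat x-x_k\|_2^2\mid\gamma\big]\ \ge\ \frac1{q^{-1}+n_x\beta CT}, \tag{12}$$

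where $C$ is the constant of Theorem 1.

*Proof.* Revealing $x_{k-1}$ can only reduce the least attainable error. Given $x_{k-1}$, the earlier measurements and the delays, $x_k$ is Gaussian with covariance $Q_{k-1}$. Moreover, $\Theta$ equals $\Omega x_k$ plus independent Gaussian noise of covariance $V=\sum_jc_j^2S_j$. Since $c_j\ge0$, the matrices $\Omega$ and $V$ have the same kernel.

The posterior covariance is $(Q_{k-1}^{-1}+J)^{-1}$, where $J=\Omega V^\dagger\Omega$ and $\dagger$ denotes the pseudoinverse. Its trace is at least $1/(q^{-1}+\zeta)$, where $\zeta$ is the smallest eigenvalue of $J$.

If $\Omega$ is singular, then $\zeta=0$. Otherwise, put $s_j=\operatorname{tr}S_j\le\beta$ and $\tilde c_j=s_jc_j$. Then

$$\frac{n_x}{\zeta}\ge\operatorname{tr}(\Omega^{-1}V\Omega^{-1})\ge\frac{\operatorname{tr}V}{(\operatorname{tr}\Omega)^2}=\frac{\sum_js_jc_j^2}{\big(\sum_js_jc_j\big)^2}\ge\frac1{\beta N(\tilde c)}.$$

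The coefficients $\tilde c$ also come from a nonnegative $T$-round rule. By Theorem 1, $\zeta\le n_x\beta CT$ with probability at least $1-\eta$. $\square$

The estimator in Theorem 2 is given the whole past of the network, and it can compute $\Omega$ from the delays. So no buffer length, gain or normalization of $\Theta$ avoids (12).

**Remark 3 (rounds and allowable delay).** Take a $\sqrt n\times\sqrt n$ grid with two-way links, a scalar state, $H_k^j=R_k^j=1$ and fixed $q$. Its diameter is less than $2\sqrt n$, and the centralized error is at most $1/n$. Without delays, (2) reaches this accuracy in diameter-many rounds, using unit weights on a shortest-path tree directed toward $o$.

Now let each link be late by a single sampling step, independently, with any fixed probability $\varepsilon>0$. By (12), an error of $O(1/n)$ with probability bounded away from zero requires $T=\Omega(n)$. If $T=O(\sqrt n)$, an error target of order $o(n^{-1/2})$ is met with probability tending to zero, for all nonnegative fixed weights. In this sense, the maximum allowable delay considered in [1] is zero for such targets on large grids.

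## V. Sharpness and Examples

### A. The order $T$ is attained

**Proposition 1.** Suppose all links are two-way, and let $m=\lfloor T/2\rfloor+1$. There is a nonnegative $T$-round fixed-weight rule such that $N(c)\ge m>T/2$ whenever the open component of $o$ has at least $m$ sensors.

*Proof.* Consider each subtree that has $m$ sensors and contains $o$. For each of its sensors $j$, choose a walk within the subtree from $j$ to $o$ that uses every link of the subtree once or twice. It has at most $2(m-1)\le T$ steps. Give the chosen walks weight one and all others weight zero.

Then $c_j$ is the number of open subtrees of this kind that contain $j$. If there are $M\ge1$ such open subtrees in all, then $\sum_jc_j=mM$ and $c_j\le M$. Hence $\sum_jc_j^2\le mM^2$, and $N(c)\ge m$. $\square$

On $\mathbb Z^2$ with independent links open with probability $p>1/2$, the component of $o$ is infinite with positive probability [13]. So $CT$ cannot be replaced by $o(T)$ in Theorem 1. A direct implementation of this rule uses exponentially large packets.

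### B. The role of nonnegativity

The loss in Theorem 1 is not caused by disconnection. The following observation is in substance due to [5], and we include a derivation for comparison.

**Remark 4.** Take $\mathbb Z^2$ with independent two-way links, each open with probability $p>1/2$. Let $L$ be the Laplacian of the open subgraph. Mathieu and Remy [14] proved that, almost surely on the event that $o$ lies in the infinite component, $(e^{-tL})_{oo}\le C_\gamma/t$ for all $t>0$ and some finite $C_\gamma$. The spectral measure $\rho$ of $L$ at $o$ is supported on $[0,8]$. Taking $t=1/z$ gives $\rho([0,z])\le eC_\gamma z$.

With $m=\lfloor T/2\rfloor+1$, consider the Fejér polynomial

$$f(z)=\frac{\sin^2(m\theta/2)}{m^2\sin^2(\theta/2)},\qquad z=8\sin^2(\theta/2).$$

It has degree $m-1$, and it satisfies $f(0)=1$ and $0\le f(z)\le\min\{1,8/(m^2z)\}$ on $(0,8]$. Each entry of $L$ is a signed sum of terms $\gamma_\pi$ over walks of one or two steps. Thus $c_j=f(L)_{oj}$ defines a signed $T$-round fixed-weight rule. It has $\sum_jc_j=1$ and

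$$\sum_jc_j^2=\int_0^12s\,\rho(f>s)\,ds\le\frac{16eC_\gamma}{m^2}.$$

So signed weights reach $N(c)\ge T^2/(64eC_\gamma)$ on a network where nonnegative weights reach only $O(T)$.

### C. A three-dimensional network

**Theorem 3.** There is an absolute constant $G\ge1$ with the following property. For arbitrarily large $T$, there is a network of $n\ge T^3/64$ sensors in $\mathbb R^3$, with at most 8 sensors per unit cube and with one-way links of length at most one. If its links are late independently with probability $\varepsilon\le1/(4G)$, then recursion (2), with suitable constant nonnegative weights, satisfies

$$\mathbb E\,N(c)\ge(1-4G\varepsilon)\,n$$

at a designated sensor $o$.

*Proof.* We build a Markov chain on the integers that has bounded steps and spreads faster than a random walk from every state, yet ends at a single point. One time step of the chain is called a *layer*.

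**Step 1: Gates.** An *$m$-block* is an interval of $8^m$ integers. A level-$m$ *gate* is a sequence of $32^m$ layers acting on one $m$-block or on two adjacent ones, with moves of length at most one. We need four gates. From every starting position,

- *mix* ends uniformly in the same block;
- *swap* ends uniformly in the other block;
- *spread* ends uniformly in the union of the two blocks;
- *merge* ends uniformly in the left block.

At level 0, each gate is a single layer. A level-$m$ *sweep* applies gates in parallel to a family of disjoint $m$-blocks, each block belonging to one gate.

Suppose the level-$m$ gates exist. Any permutation of $B$ consecutive blocks takes $B$ sweeps of swaps and mixes, by odd–even transposition sorting [15]. For $B$ a power of two, we can make the position uniform over $B$ blocks in $D_B$ sweeps, where

$$D_2=1,\qquad D_{2B}=D_B+2B+1.$$

Indeed, treat both halves in parallel, interleave their blocks, and spread over adjacent pairs. This gives $D_8=15$ and $D_{16}=32$.

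At level $m+1$, mix therefore takes 15 sweeps and spread takes 32. Swap takes $16+15$: exchange the two halves, then mix. Merge takes $1+16+15$: merge adjacent pairs, permute the eight surviving blocks into the left half, then mix. Pad each gate to 32 sweeps by appending sweeps of mixes.

By induction, all layers of a gate are doubly stochastic, except the first layer of a merge gate. That layer multiplies the largest point probability by at most 2.

**Step 2: The chain.** Fix $I\ge1$ and run phases $i=I,I-1,\dots,1$. Phase $i$ takes $[0,2^i)$ into $[0,2^{i-1})$, using blocks of level $m=m_i=\lfloor(i-1)/5\rfloor$.

The phase begins with one sweep that merges adjacent pairs. For the next $2^{i-1}$ layers, each surviving block runs mix gates in its own moving frame. The block that starts at $2r8^m$, for $r=0,1,\dots$, moves one site to the left in each of the first $r8^m$ of these layers. The blocks stay disjoint and end up tiling $[0,2^{i-1})$.

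Every move has length at most 2. Phase $i$ has $32^{m_i}+2^{i-1}\le2^i$ layers, a multiple of $32^{m_i}$. The total number $T$ of layers lies between $2^{I-1}$ and $2^{I+1}$, and the final position is 0. We keep only the states $(z,\tau)$, meaning position $z$ at time $\tau$, that can be reached from $[0,2^I)$ at time 0.

**Step 3: Spreading.** Start from any such state. Let $\alpha_s$ be the largest point probability $s$ layers later, and suppose the last of these layers belongs to phase $i$. For $s\ge2$, let $m$ be the largest integer with $m\le m_i$ and $2\cdot32^m\le s$.

Up to the end of phase $i$, time is tiled by level-$m$ sweeps, some of them in moving frames. The last sweep completed within the $s$ layers began after our start. At its end, every point probability is at most $8^{-m}$. The remaining layers lie within one sweep, so at most one of them is a merging layer. Hence $\alpha_s\le2\cdot8^{-m}$.

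Either $m=m_i$ or $32^m>s/64$. Therefore

$$\alpha_s^2\le4(64/s)^{6/5}+4\cdot64^{-m_i},$$

and this holds trivially for $s=1$. Uniformly in $I$ and in the starting state,

$$1+\sum_{s\ge1}\alpha_s^2\le G:=1+4\sum_{s\ge1}(64/s)^{6/5}+4\sum_{i\ge1}2^i64^{-m_i}<\infty. \tag{13}$$

**Step 4: The network.** Place a sensor at $\frac12(z,z',\tau)$ for every pair of states $(z,\tau)$ and $(z',\tau)$. Running two independent copies of the chain gives a random *route* from any sensor to $o=\frac12(0,0,T)$. Put a one-way link on each transition of positive probability, and give it weight equal to that probability divided by $p$.

The density and range bounds are immediate. After each of the last $2^{I-1}$ layers of phase $I$, the chain has $2^{I-1}$ reachable positions. Hence $n\ge8^{I-1}\ge T^3/64$.

**Step 5: The coefficients.** By the choice of weights, $\mathbb E\,c_j=1$. Take two independent routes from $j$. Let $M$ be the number of sensors they share, and let $M'\le M$ be the number of links they share. Expanding (3) gives $\mathbb E\,c_j^2=\mathbb E\,p^{-M'}$.

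Two routes from a common sensor coincide $s$ layers later with probability at most $\alpha_s^2$, one factor for each coordinate. Apply the Markov property at successive meeting times and use (13). This gives $\mathbb E\binom Mr\le G^r$ for every $r\ge0$. Since $1/p=1+\lambda$ and $\lambda G\le2\varepsilon G\le1/2$,

$$\mathbb E\,c_j^2\le\mathbb E(1+\lambda)^M\le\frac1{1-\lambda G}\le1+4G\varepsilon.$$

Finally, $n-N(c)$ is the squared Euclidean distance from the all-ones vector to the span of $c$. It is at most $\sum_j(c_j-1)^2$, whose expectation is at most $4G\varepsilon n$. $\square$

## VI. Conclusion

This paper has studied fusion rules that use fixed nonnegative weights and read late packets as zero. In the plane, with bounded density and range, a fixed positive probability of independent late links limits the effective sensor number to order $T$. This order is sharp for the class. The resulting bound on the local error cannot be removed by tuning the weights, enlarging the packets or lengthening the buffer. It can be removed by signed weights on a supercritical two-way grid and, when delays are rare, on suitable three-dimensional networks.

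We have not determined whether the single-packet recursion (2) obeys a bound smaller than $O(T)$ in the plane, nor the true dependence of the constant on $\varepsilon$.
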